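\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb,bm}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\mbf}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\K}{\mathbf K}
\newcommand{\Kb}{\bar{\mathbf K}}
\newcommand{\Sg}{\bm\Sigma}
\newcommand{\Ph}{\bm\Phi}
\newcommand{\tp}{\intercal}

\title{\LARGE \bf A worst-case speed limit for online data-driven control\\ with two-norm regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The encryption-friendly controller of Alexandru, Tsiamis and Pappas uses a two-norm regularizer and appends its own closed-loop samples to its Hankel matrices. We study how fast it can learn on an explicit stable plant with arbitrarily small sensor noise. The regularization weight, the penalty weights and a probing signal may be retuned at every step, with knowledge of the plant and of all data except the newest disturbance sample. Our results hold with high probability when the offline record is long.
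First, we take zero input weight and a horizon one step longer than the delay, and consider runs whose average regret stays below a fixed constant. The gain error after $T$ samples is then at least of order $1/\log T$, the regret is at least of order $T/(\log T)^{2/3}$ infinitely often, and every power law for the regularization weight gives linear regret.
Second, we allow any input weight and any horizon longer than the delay. There are offline records with small excess cost $\varepsilon$ for which halving this cost, without letting it grow by more than a fixed factor, multiplies the amount of data by $\exp(\Omega(\varepsilon^{-3/2}))$.
Finally, we give explicit schedules that attain the rates $1/\log T$ and $T/(\log T)^{2/3}$ on this plant whenever the past and future horizons exceed the delay.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A client that outsources control to a cloud provider may have no model of its plant and no wish to disclose its measurements. Homomorphic encryption lets the provider compute on these measurements, but only simple computations are affordable. For this reason, Alexandru, Tsiamis and Pappas~\cite{ATP} replace the constraints of data-enabled predictive control (DeePC)~\cite{Coulson} by quadratic penalties and add the regularizer $\lambda_g\|\mbf g\|^2$. Their online algorithm appends each new sample to the data, which amounts to bordering one encrypted matrix.

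The control guarantee in~\cite[Thm.~1]{ATP} concerns a fixed noiseless record: the regularized solution approaches the LQR solution as $\lambda_g\to0$ and the penalties grow. For noisy online data, the same work reports that some new samples help while too many hurt, and leaves this effect for later study. One would expect a suitable schedule for the weights to restore convergence at the usual statistical rate. We show that, in the worst case, a schedule can restore convergence but not the rate. The obstruction is present in exact arithmetic, so it does not come from the precision or the depth of the encrypted circuit.

\subsection{Related work}
The bias of two-norm regularized DeePC on a given record is well understood~\cite{Bridging,Klaedtke}. The closest work to ours is by Mattsson et al.~\cite{Mattsson}. They show that $\lambda_g$ weights both a prediction slack and a penalty on inputs and initial conditions that are unusual for the record. Hence a fixed weight degrades as the record grows, while a growing weight retains the second penalty. Sasfi et al.~\cite{Sasfi} read the data covariance as a Gaussian model and regularized DeePC as optimistic control; we use this Gaussian viewpoint. Moffat et al.~\cite{Moffat} separate the bias due to optimism from the bias due to closed-loop data, and He et al.~\cite{He} study fundamental limits of predictive controllers built from recorded data. A bias on a given record does not settle the online question, because the controller changes the record on which it is next computed. To our knowledge, no earlier bound covers all schedules of the weights in this loop.

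Several related mechanisms are known. Quadratic regularizers can slow down the drift of the data distribution~\cite{Ramadan}. Relative entropy policy search is risk seeking~\cite{Nass}, and relative entropy regularization has been used for adaptive LQR~\cite{Bhole}. The conflict between speed and accuracy that we find resembles the one in simulated annealing~\cite{Hajek}. Other controllers are not subject to our bounds. These include DeePC with a modified predictor~\cite{Dinkla}, and methods that identify a model, which reach regret $\sqrt T$ or better, up to logarithms, on autoregressive systems under suitable assumptions~\cite{Lale}.

\subsection{Contributions}
We keep the optimization problem and the sample collection of~\cite{ATP}, and let the designer retune the weights and add a probing signal at every step. Our lower bounds are for one explicit plant and for runs with bounded average regret. All statements hold with high probability for long offline records. Specifically, we:
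\begin{itemize}
\item Prove lower bounds of order $1/\log T$ on the gain error and, infinitely often, $T/(\log T)^{2/3}$ on the regret, for zero input weight and horizon equal to the delay plus one (Theorem~\ref{thm:limit}).
\item Show, in the same setting, that convergence requires both $\sup_t\lambda_g(t)/t=\infty$ and $\sum_t1/\lambda_g(t)=\infty$.
\item Prove, for every input weight and every horizon longer than the delay, that halving a small excess cost $\varepsilon$ while keeping it $O(\varepsilon)$ can take $\exp(\Omega(\varepsilon^{-3/2}))$ times more data (Theorem~\ref{thm:general}).
\item Construct schedules that attain both rates of Theorem~\ref{thm:limit} when the past horizon exceeds the delay (Corollary~\ref{cor:tight}). They come from a convergence result for autoregressive plants under a stability assumption (Theorem~\ref{thm:upper}).
\end{itemize}

\subsection{Notation}
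We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\mbf x\|_{\mbf P}^2:=\mbf x^\tp\mbf P\mbf x$ for $\mbf P\succeq\mbf 0$, and $x^+:=\max\{x,0\}$. The number of offline Hankel columns is $S$. \emph{With high probability} means with probability tending to one as $S\to\infty$, uniformly over the tunings considered, all other parameters being fixed. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ do not depend on $S$, on time or on the tuning.

\section{Problem formulation}
\label{sec:formulation}

Fix past and future horizons $M,N\geq1$. Let $\mbf x_t=(\bar{\mbf u}_t,\bar{\mbf y}_t)$ collect the inputs and outputs at times $t-M,\dots,t-1$, and let $\mbf f_t$ collect those at times $t,\dots,t+N-1$. At time $t$, the columns $\mbf h_j=(\mbf x_j,\mbf f_j)$ with $1\le j\le n:=t-N$ are available. They form the Hankel blocks $\mbf U^p,\mbf Y^p,\mbf U^f,\mbf Y^f$. With zero reference, the controller of~\cite{ATP} solves
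\begin{equation}\label{eq:deepc}
\min_{\mbf g\in\mathbb R^n}\ \|\mbf Y^f\mbf g\|_{\mbf Q}^2+\|\mbf U^f\mbf g\|_{\mbf R}^2+\lambda_y\|\mbf Y^p\mbf g-\bar{\mbf y}_t\|^2+\lambda_u\|\mbf U^p\mbf g-\bar{\mbf u}_t\|^2+\lambda_g\|\mbf g\|^2,
\end{equation}
where $\mbf Q,\mbf R$ repeat the stage weights $\bar{\mbf Q},\bar{\mbf R}\succeq\mbf 0$ along the diagonal. At the minimizer, the first input in $\mbf U^f\mbf g$ is a linear function $\K_t\mbf x_t$. We apply
\begin{equation}\label{eq:input}
\mbf u_t=\K_t\mbf x_t+\bm\pi_t,\qquad t\geq t_0:=S+N,
\end{equation}
where $\bm\pi_t$ is a probing signal. The samples before $t_0$ form the offline record, which starts early enough to fill $\mbf h_1$. We take it to be the beginning of the same trajectory, so no concatenation phase is needed. Apart from this, the collection phase of~\cite[Alg.~1]{ATP} is the case of constant weights and $\bm\pi_t=\mbf 0$.

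\noindent\textbf{Benchmark plant. }
One actuator serves two zones with delay $L\geq1$. The first zone has a load $d_t$, which is measured just before $u_t$ is chosen:
\begin{equation}\label{eq:plant}
y^1_{t+L}=u_t-d_t+\sqrt2\,\sigma w^1_t,\qquad y^2_{t+L}=u_t+\sigma w^2_t,\qquad y^3_{t-1}=d_t.
\end{equation}
All $d_t,w_t^1,w_t^2$ are independent standard Gaussian variables, and $\sigma>0$ is arbitrary. We take $\bar{\mbf Q}=\operatorname{diag}(1,1,0)$, $\bar{\mbf R}=\rho\geq0$ and $N\geq L+1$. The second output penalizes the input even when $\rho=0$. We denote by $k_t$ the entry of $\K_t$ that multiplies $d_t$.

\noindent\textbf{Tuning requirements. }
Let $\mc F_t$ be generated by $(d_j,w_j^1,w_j^2)_{j\le t}$ and by any auxiliary randomness that is independent of all disturbances.

\begin{definition}
A tuning is \textbf{admissible} if the weights $\lambda_g(t),\lambda_u(t),\lambda_y(t)>0$ and the probing signal $\pi_t$ are $\mc F_{t-1}$-measurable.
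\end{definition}

A tuning may thus use the plant parameters and all available data except $d_t$. Some such exception is necessary, since otherwise $\pi_t$ could cancel $\K_t\mbf x_t$ and apply the optimal input itself.

\noindent\textbf{Performance requirements. }
Given $u_t$ and $d_t$, the expected cost caused by $u_t$ is $(u_t-d_t)^2+(1+\rho)u_t^2+3\sigma^2$. Up to a term that does not involve $u_t$, this is $(2+\rho)(u_t-k^\ast d_t)^2$, where $k^\ast:=1/(2+\rho)$. Hence $u_t=k^\ast d_t$ is both the receding horizon LQR input and the optimal causal input. We define the regret and its running average by
\[
\mc R_T:=\sum_{t=1}^T(u_t-k^\ast d_t)^2,\qquad r_T:=\mc R_T/T.
\]
A run is \textbf{$V$-safe up to $T$} if $r_t\le V$ for $S\le t\le T$. This is essentially a bound on the average input power.

\section{Limits of the online feedback}
\label{sec:lower}

\subsection{Speed limit}

\begin{theorem}\label{thm:limit}
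Consider plant~\eqref{eq:plant} with $\rho=0$, $N=L+1$, any $M\ge1$, and independent standard Gaussian offline inputs. Fix $V\geq2$. There is $c>0$ such that, for every admissible tuning, the following hold with high probability.
\begin{itemize}
\item[a)] At every $T\geq t_0$ up to which the run is $V$-safe,
\begin{equation}\label{eq:limit}
\min\big\{k^\ast-k_T,\ \sqrt{r_T}\big\}\ \geq\ c\,\Big(1+\sum_{t=S}^T\frac{r_t}{t}\Big)^{-1}.
\end{equation}
In particular, $k^\ast-k_T$ is at least a constant multiple of $1/(1+\log(T/S))$.
\item[b)] If the run is $V$-safe at all times, then $\limsup_{T\to\infty}\mc R_T(\log T)^{2/3}/T\geq c$.
\item[c)] If the run is $V$-safe at all times, and either $\sup_t\lambda_g(t)/t<\infty$ or $\sum_t1/\lambda_g(t)<\infty$, then $k^\ast-k_T$ and $r_T$ stay bounded away from zero.
\end{itemize}
\end{theorem}

Part c) rules out constant weights, vanishing weights and every power law $\lambda_g(t)\propto t^\alpha$. Part a) also applies if the collection stops at time $T$ and the gain is frozen. Reaching a small gain error $\gamma$ takes at least $Se^{\Omega(1/\gamma)}$ columns, and the encrypted algorithm of~\cite{ATP} stores ciphertexts for each of them.

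\subsection{General horizons and input weights}
If $\rho>0$ or $N>L+1$, later inputs also enter the cost in~\eqref{eq:deepc}. In this case we bound the time needed to improve a nearly optimal record.

\begin{theorem}\label{thm:general}
Consider plant~\eqref{eq:plant} with any $\rho\geq0$, $N\geq L+1$ and $M\geq1$. There are $c,V_0>0$ with the following property. Fix $A\geq2$ and $0<\varepsilon\le V_0/A$, and let the offline inputs be
\[
u_t=\big(k^\ast-\sqrt{3\varepsilon/4}\big)d_t+\sqrt{\varepsilon/4}\;e_t,
\]
with independent standard Gaussian $e_t$, so that the expected offline regret per step is $\varepsilon$. For every admissible tuning, with high probability, every $T\geq t_0$ up to which the run is $A\varepsilon$-safe and at which $r_T\le\varepsilon/2$ satisfies
\[
T\ \geq\ S\exp\big(c\,A^{-2}\varepsilon^{-3/2}\big).
\]
\end{theorem}

The exponent agrees with Theorem~\ref{thm:limit}~b): solving for $\varepsilon$ gives the order $(\log(T/S))^{-2/3}$.

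\subsection{Speed versus accuracy discussion}
We outline the mechanism here and prove both theorems in Appendix~\ref{app:lower}. Let $\delta$ be the error of the average gain used so far, and let $v$ be the variance of the part of the input that the past does not explain. Let $q$ be of order $1/(1+\lambda_g/n)$. In the setting of Theorem~\ref{thm:limit}, the new gain error is roughly a weighted average of $\delta$ and of a bias of order $q$. The bias arises because~\eqref{eq:deepc} discounts the noisier sensor more. Its weight in the average is about $vq$.

Thus one parameter sets both the step size and the bias. The improvement is about $vq(\delta-cq)$, which is $O(v\delta^2)$ for every $q$. Finite penalties only shrink the gain further. The variance $v$ is paid for in regret, and each new sample has weight $1/t$ in the record. Therefore $1/\delta$ grows by $O(r_t/t)$ per step, which is~\eqref{eq:limit}.

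\section{Co-design of regularization and probing}
\label{sec:upper}

We now construct schedules that attain these rates. The construction applies to multivariable plants
\begin{equation}\label{eq:arx}
\mbf y_t=\bm\Theta\mbf x_t+\bm\nu_t,
\end{equation}
where $\bm\nu_t$ is i.i.d.\ centered Gaussian with positive definite covariance and $\mbf x_1$ has a fixed distribution. A gain $\K$ is stabilizing if the recursion for $\mbf x_t$ under $\mbf u_t=\K\mbf x_t$ is Schur stable.

Start the noiseless plant at $\mbf x$, apply $\K\mbf x+\mbf e$, and follow $\K$ afterwards. Write the resulting $N$-step trajectory as $\mbf f=\Ph(\K)\mbf x+\mbf D(\K)\mbf e$, and define
\[
\mbf F(\K):=\mbf D(\K)^\tp\mbf P\,\Ph(\K),\qquad\mbf P:=\operatorname{blockdiag}(\mbf R,\mbf Q).
\]
Then $\mbf F(\K)\mbf x$ is the gradient of $\frac12\|\mbf f\|_{\mbf P}^2$ with respect to $\mbf e$ at $\mbf e=\mbf 0$.

\begin{assumption}\label{as:flow}
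The solution of $\dot\K=-\mbf F(\K)$ that starts at $\K_0$ consists of stabilizing gains and converges to a stabilizing gain $\K^\ast$. All eigenvalues of the Jacobian of $\mbf F$ at $\K^\ast$ have real part larger than some $\theta>0$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:flow} hold, and let the offline inputs be $\mbf u_t=\K_0\mbf x_t+\mbf e_t$, with independent standard Gaussian $\mbf e_t$. Fix $\beta\in[0,1)$ and $a>1/\theta$. For $t\geq t_0$, set
\begin{equation}\label{eq:schedule}
p_t=\Big(\frac{\log t_0}{\log t}\Big)^{\beta},\qquad\bm\pi_t=\sqrt{p_t}\,\mbf e_t,\qquad\lambda_g(t)=\frac{p_t(t-N)\log t}{a},\qquad\lambda_u(t)=\lambda_y(t)=t.
\end{equation}
With high probability, all $\K_t$ are stabilizing and, for all $T\geq t_0$,
\begin{gather}
\|\K_T-\K^\ast\|\le C_S(\log T)^{\beta-1},\label{eq:gainrate}\\
\frac1T\sum_{t=1}^T\|\mbf u_t-\K^\ast\mbf x_t\|^2\le C_S\big((\log T)^{2\beta-2}+(\log T)^{-\beta}\big),\label{eq:regretrate}
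\end{gather}
where $C_S$ may depend on $S$. On the same event, the left side of~\eqref{eq:regretrate} is at most a constant $V_1$, independent of $S$, for all $T\geq S$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For a general plant, $\K^\ast$ is a zero of $\mbf F$, and we do not claim that it is the LQR gain. For the benchmark, it is.

\begin{corollary}\label{cor:tight}
Consider plant~\eqref{eq:plant} with $\rho\geq0$, $M,N\geq L+1$ and independent standard Gaussian offline inputs. The tunings~\eqref{eq:schedule} with $a=1$ are admissible. With high probability, their runs are $V_1$-safe at all times and, for all $T\geq t_0$,
\[
|k_T-k^\ast|\le\frac{C_S}{\log T}\quad\text{if }\beta=0,\qquad\quad\mc R_T\le\frac{C_S\,T}{(\log T)^{2/3}}\quad\text{if }\beta=\tfrac23.
\]
Hence, for $M\geq L+1$ and $V\geq\max\{2,V_1\}$, the orders in $T$ in Theorem~\ref{thm:limit}~a) and~b) are optimal.
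\end{corollary}

\begin{proof}
Since $M\geq L+1$, the plant has the form~\eqref{eq:arx} with $\bm\nu_t=(\sqrt2\sigma w^1_{t-L},\sigma w^2_{t-L},d_{t+1})$. Write $\K\mbf x=kd+\K^\perp\mbf x$, where $d$ is the newest load in $\mbf x$ and $\K^\perp$ ignores it. Let $\K^\ast\mbf x=k^\ast d$.

In the noiseless trajectory, all later loads vanish. The cost therefore depends on the inputs through $(u_0-d)^2+(1+\rho)u_0^2$ and fixed multiples of $u_i^2$, $i\geq1$. For $i\geq1$, both $u_i$ and its derivative with respect to $e$ are $O(\|\K^\perp\|)$, for bounded $\K$ and $\mbf x$. Hence
\[
\mbf F(\K)=(2+\rho)(\K-\K^\ast)+O(\|\K^\perp\|^2).
\]
The solution from $\K_0=\mbf 0$ stays on the line $\K^\perp=\mbf 0$, where the closed loop is nilpotent, and converges to $\K^\ast$. The Jacobian at $\K^\ast$ is $(2+\rho)\mbf I$. Theorem~\ref{thm:upper} applies with $\theta=3/2$.
\end{proof}

\section{Conclusions and future work}
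On the benchmark, the online controller of~\cite{ATP} can be made to converge under noise, with a weight of order $t\log t$. In the setting of Theorem~\ref{thm:limit}, no admissible tuning improves on the resulting logarithmic rate in safe runs, even with knowledge of the plant.

Our asymptotic lower bounds require $\rho=0$ and $N=L+1$. For other weights and horizons we proved only the escape time bound of Theorem~\ref{thm:general}, and the asymptotic question remains open. We make no claim about runs that are not safe. The schedule~\eqref{eq:schedule} changes the weights at every step, whereas the encrypted inverse update of~\cite{ATP} keeps them fixed, so an encrypted implementation would need further work. Finally, our proofs use that every column is kept with equal weight. The best rate for the sliding window suggested in~\cite{ATP} is a natural next question.

\appendices
\section{Proof of the lower bounds}
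\label{app:lower}
We first control the sample correlations. We then bound the gain returned by~\eqref{eq:deepc}, uniformly over the three weights, and finally iterate this bound.

\subsection{Notation and preliminaries}
In both theorems, the offline inputs are $u_t=k_0d_t+\sigma_0e_t$ with $|k_0|\le1$ and $0<\sigma_0\le1$. We count the $e_t$ as auxiliary randomness and put $k_t=k_0$ for $t<t_0$. Constants may depend on $L,M,N,\rho,\sigma$ and $\max\{V,1\}$, and $S$ is taken large.

The only entry of the Hankel blocks at time $t$ that is not $\mc F_{t-1}$-measurable is $d_t$. It lies in a row of $\mbf Y^f$ with zero weight, so it does not affect $\K_t$. Hence, by induction,
\begin{equation}\label{eq:predictable}
u_t=k_td_t+\phi_t,\qquad k_t\text{ and }\phi_t\text{ are }\mc F_{t-1}\text{-measurable}.
\end{equation}

Let $\xi_t:=u_t-k^\ast d_t$. For a scalar signal $s$ and a given $n$, let $s[i]$ be the row $(s_{1+i},\dots,s_{n+i})$. We give rows the inner product $\langle a,b\rangle=\frac1n\sum_ja_jb_j$, with norm $|\cdot|$. The \emph{noise rows} are $d[i],w^1[i],w^2[i]$ for $0\le i<N$. Let $\Pi$ be the orthogonal projection onto the span of $u[i],d[i],w^1[i],w^2[i]$ for $-M-L\le i<0$. Define
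\[
\kappa_n:=\langle u[0],d[0]\rangle,\qquad\delta_n:=k^\ast-\frac1n\sum_{j=1}^nk_j.
\]

We use two standard inequalities.
\begin{itemize}
\item[(T1)] If martingale differences have uniformly bounded moments of each order, then a sum of $b$ of them exceeds $b^{2/3}$ in absolute value with probability at most $C_mb^{-m}$, for every $m$. This follows from the Burkholder and Markov inequalities.
\item[(T2)] Let $\bm\psi_j$ be predictable, and let $\omega_j$ be adapted and conditionally standard Gaussian. Put $\mbf G_n=\mbf I+\sum_{j\le n}\bm\psi_j\bm\psi_j^\tp$. With probability at least $1-1/S$, we have $\|\sum_{j\le n}\bm\psi_j\omega_j\|^2_{\mbf G_n^{-1}}\le\log\det\mbf G_n+2\log S$ for all $n$~\cite[Thm.~1]{APS}.
\end{itemize}

\begin{lemma}\label{lem:corr}
With high probability, the following hold for all $n\geq S$ with $r_n\le V$.
\begin{itemize}
\item[a)] The Gram matrix of the noise rows is $\mbf I+O(n^{-1/3})$.
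\item[b)] $|\Pi\omega|=O(n^{-1/3})$ for every noise row $\omega$.
\item[c)] $\langle u[0],\omega\rangle=O(n^{-1/3})$ for every noise row $\omega$ other than $d[0]$.
\item[d)] For any constant $B$ fixed in advance, if $|k_j|\le B$ for all $j\le n$, then $k^\ast-\kappa_n=\delta_n+O(n^{-1/3})$.
\end{itemize}
\end{lemma}

\begin{proof}
Part a) follows from (T1) and a union bound over $n\geq S$. Together with $r_n\le V$, it gives $\sum_{j=1}^nu_j^2=O(n)$.

For b), let $\bm\psi_j$ collect $(u_i,d_i,w_i^1,w_i^2)$ for $j-M-L\le i<j$. Offline, this sequence is stationary and finitely dependent, with nonsingular covariance. So, with high probability, $\sum_{j\le S}\bm\psi_j\bm\psi_j^\tp\succeq\mbf I$ and the finitely many samples with nonpositive index are at most $\sqrt S$ in size. Then $\mbf G_n\preceq2\sum_{j\le n}\bm\psi_j\bm\psi_j^\tp$ and $\operatorname{tr}\mbf G_n=O(n)$. Now (T2) gives $n|\Pi\omega|^2=O(\log n)$.

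For c), reveal $d_j$ before $w_j^1,w_j^2$. Then $u_j$ is determined before the $j$th entry of $\omega$, and (T2) with the scalar regressor $u_j$ gives $(n\langle u[0],\omega\rangle)^2=O(n\log n)$.

For d),~\eqref{eq:predictable} gives $n\kappa_n-\sum_jk_j=\sum_jk_j(d_j^2-1)+\sum_j\phi_jd_j$. For the first sum, apply (T1) to $k_j\mbf 1_{\{|k_j|\le B\}}(d_j^2-1)$. For the second, apply (T2), noting that $\sum_j\phi_j^2\le2\sum_ju_j^2+2B^2\sum_jd_j^2=O(n)$.
\end{proof}

\subsection{One step of the controller}
Fix $t\geq t_0$, let $n=t-N$ and $\mu=\lambda_g(t)/n$, and put
\[
q_1:=\frac1{\mu+2\sigma^2},\qquad q_2:=\frac1{\mu+\sigma^2},\qquad q:=q_1+q_2.
\]
Since $q_1\le q_2\le2q_1$, we have
\begin{equation}\label{eq:q}
q_2-q_1=\sigma^2q_1q_2\geq\tfrac29\sigma^2q^2.
\end{equation}

\begin{lemma}\label{lem:step}
Suppose that Lemma~\ref{lem:corr}~a)--c) hold and that the run is $V$-safe up to $t-1$. There are constants $B\geq1$ and $V_0\in(0,1/2]$ such that, for all values of the weights:
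\begin{itemize}
\item[a)] If $\rho=0$ and $N=L+1$, then $|k_t|\le B$ and, for some $v\in[0,2r_{t-1}]$,
\[
k^\ast-k_t\geq\min\Big\{\frac12,\ \frac{k^\ast-\kappa_n+\sigma^2vq^2/9}{1+vq}\Big\}-Ct^{-1/3}.
\]
\item[b)] If $V\le V_0$, then $|k_t|\le B$ and $k_t\le\kappa_n+CV^2+Ct^{-1/3}$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1). Gaussian representation. }
Hold the data fixed and let $\mbf g\sim\mc N(\mbf 0,\mbf I/n)$ be an auxiliary random vector. Identify a row $a$ with the variable $a\mbf g$, so that covariances equal inner products. Suppose that each row with weight $\lambda>0$ in~\eqref{eq:deepc} is observed with independent Gaussian noise of variance $\mu/\lambda$, and that the observed value is its target in~\eqref{eq:deepc}. Up to an additive constant, the objective is $2\mu$ times the negative log posterior density of $\mbf g$. Its minimizer is therefore the posterior mean. It follows that $k_t$ is the posterior mean of $u[0]$ when $d[0]$ is observed as $1$ and all other weighted rows are observed as $0$.

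These other rows are of three kinds:
\begin{itemize}
\item the \emph{early rows}, namely the remaining past rows and $y^1[i],y^2[i]$ for $0\le i<L$;
\item the row $u[0]$, if $\rho>0$;
\item the rows $y^1[i],y^2[i]$ for $L\le i<N$ and, if $\rho>0$, the rows $u[i]$ for $1\le i<N$.
\end{itemize}
Let $\mbf o$ be the vector of noisy observations of the third kind, starting with $y^1[L],y^2[L]$.

\textbf{Step 2). The early rows. }
By~\eqref{eq:plant}, the early rows lie in the range of $\Pi$. Conditioning on their observations keeps all means zero. It decreases variances, and changes the covariance of two rows $a,b$ by at most $|\Pi a||\Pi b|$. From now on we work under this conditional law. By Lemma~\ref{lem:corr}, the vector $\bm\omega$ of noise rows has covariance $\mbf I+O(t^{-1/3})$. The covariance of $u[0]$ is $\kappa_n+O(t^{-1/3})$ with $d[0]$, and $O(t^{-1/3})$ with the other noise rows. Moreover,
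\[
\operatorname{Var}\xi[i]\le r:=\mc R_{t-1}/n\le2r_{t-1},\qquad0\le i<N.
\]

\textbf{Step 3). The penalties. }
Let $k'$ and $v'$ be the mean and variance of $u[0]$ given $\mbf o=\mbf 0$ and the exact value $d[0]=1$. Adding the observation of $u[0]$ divides this mean by $1+\rho v'/\mu$. Replacing the exact value of $d[0]$ by its noisy observation multiplies the result by the posterior mean of $d[0]$. That mean is $s/(s+\mu/\lambda_y)\in[0,1]$, where $s$ is the variance of $d[0]$ given the other observations. Since $1/\mu\geq q_2$,
\begin{equation}\label{eq:reduce}
|k_t|\le|k'|,\qquad k_t\le\Big(\frac{k'}{1+\rho q_2v'}\Big)^+.
\end{equation}

\textbf{Step 4). Removing the sampling errors. }
Let $\tilde{\bm\omega}=\operatorname{Cov}(\bm\omega)^{-1/2}\bm\omega$, with components $\tilde d_i,\tilde w_i^1,\tilde w_i^2$. Let $\zeta$ be the residual of $\xi[0]$ after regression on $\bm\omega$, and put $v=\operatorname{Var}\zeta\le r$. Let $\kappa=k^\ast+\operatorname{Cov}(\xi[0],\tilde d_0)$. Then $|\kappa-k^\ast|\le\sqrt r$ and $\kappa=\kappa_n+O(t^{-1/3})$.

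Replace $\bm\omega$ by $\tilde{\bm\omega}$, $u[0]$ by $\kappa\tilde d_0+\zeta$, and $u[i]$ by $k^\ast\tilde d_i+\xi[i]$ for $i\geq1$. Recompute the outputs in $\mbf o$ from~\eqref{eq:plant}. By Step~2, all covariances change by $O(t^{-1/3})$.

Even without observation noise, the covariance of $(\tilde d_0,\mbf o)$ is at least $c\mbf I$. In case a), this holds because $\kappa$ is bounded and each of the two outputs contains its own independent noise. In case b), the covariance is within $O(\sqrt{V_0})$ of the one obtained when $u[i]=k^\ast\tilde d_i$ for all $i$. The latter is a fixed positive definite matrix, and we take $V_0$ small. Observation noise only adds a nonnegative diagonal matrix. So the inverse covariance is bounded uniformly in $\mu$, both before and after the replacement. Consequently, $k'$ and $v'$ are bounded and change by $O(t^{-1/3})$. This gives $|k_t|\le B$, and it remains to evaluate~\eqref{eq:reduce} after the replacement.

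\textbf{Proof of a)}
Given $\tilde d_0=1$, the input has mean $\kappa$ and variance $v$. The two entries of $\mbf o$ measure it as $1$ and as $0$, with independent errors of precision $q_1$ and $q_2$. Hence $k'=(\kappa+vq_1)/(1+vq)$. As $k^\ast=1/2$,
\[
k^\ast-k'=\frac{k^\ast-\kappa+v(q_2-q_1)/2}{1+vq}.
\]
The claim follows from~\eqref{eq:q} and~\eqref{eq:reduce}.

\textbf{Proof of b)}
Let $\mbf m$ and $\bm\Gamma$ be the mean and covariance of $\mbf o$ given $\tilde d_0=1$, and let $\bm\gamma=\operatorname{Cov}(\mbf o,\zeta)$. Then
\[
k'=\kappa-\bm\gamma^\tp\bm\Gamma^{-1}\mbf m,\qquad v'=v-\bm\gamma^\tp\bm\Gamma^{-1}\bm\gamma.
\]
If all inputs were $k^\ast\tilde d_i$, the mean and covariance would be
\[
\mbf m_0=(k^\ast-1,k^\ast,\mbf 0),\qquad\bm\Gamma_0=\operatorname{blockdiag}(1/q_1,1/q_2,\bm\Gamma_0')\succeq c(1+\mu)\mbf I,
\]
for some block $\bm\Gamma_0'$. The actual $\mbf m,\bm\Gamma$ differ from these by $O(\sqrt r)$. Since $q$ is of order $1/(1+\mu)$ and $V_0$ is small, we get $\|\bm\Gamma^{-1}\|=O(q)$ and $\bm\Gamma^{-1}\mbf m=\bm\Gamma_0^{-1}\mbf m_0+O(q\sqrt r)$.

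The variable $\zeta$ is uncorrelated with $\tilde{\bm\omega}$, so it correlates with later rows only through the $\xi[i]$. Thus the first two entries of $\bm\gamma$ equal $v$, and $\|\bm\gamma\|=O(\sqrt{vr})$. Therefore
\[
k'=\kappa+v\big((1-k^\ast)q_1-k^\ast q_2\big)+O(q\sqrt v\,r),\qquad\rho q_2v'\kappa=\rho q_2vk^\ast+O(q\sqrt v\,r).
\]
Using $(1+\rho)k^\ast=1-k^\ast\geq1/2$ and~\eqref{eq:q},
\begin{align*}
k'-\kappa(1+\rho q_2v')&=-v(1-k^\ast)(q_2-q_1)+O(q\sqrt v\,r)\\
&\le-\tfrac19\sigma^2(q\sqrt v)^2+Cr\,q\sqrt v\ \le\ Cr^2.
\end{align*}
The last step maximizes over $q\sqrt v$. Finally, $\kappa>0$ for small $V_0$ and $r\le2V$, so~\eqref{eq:reduce} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
Work on the event of Lemma~\ref{lem:corr}, with $B$ from Lemma~\ref{lem:step}, and let the run be $V$-safe up to $T$. Then $|k_t|\le B$ for all $t\le T$. For $t_0\le t\le T$, we have
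\begin{equation}\label{eq:common}
\delta_t=\delta_{t-1}+\frac{k^\ast-k_t-\delta_{t-1}}t,\qquad k^\ast-\kappa_{t-N}=\delta_{t-1}+O(t^{-1/3}),\qquad|\delta_t|\le\sqrt{r_t}+Ct^{-1/3}.
\end{equation}
The first relation follows from the definition of $\delta_t$ and implies $|\delta_t-\delta_{t-1}|\le C/t$. The second then follows from Lemma~\ref{lem:corr}~d). The third follows from Lemma~\ref{lem:corr}~a),~d) and the identity $\kappa_t-k^\ast=\langle\xi[0],d[0]\rangle+k^\ast(|d[0]|^2-1)$.

Lemma~\ref{lem:step}~a) now reads
\begin{equation}\label{eq:onestep}
k^\ast-k_t\geq\min\{\tfrac12,\ \delta_{t-1}-\Delta_t\}-Ct^{-1/3},\qquad\Delta_t:=\frac{v\,(q\delta_{t-1}-\sigma^2q^2/9)}{1+vq}.
\end{equation}
Whenever $0\le\delta_{t-1}\le1/4$, this gives
\begin{equation}\label{eq:rec}
\delta_t\geq\delta_{t-1}-\frac{\Delta_t^+}t-Ct^{-4/3},\qquad\Delta_t^+\le\frac{9r_{t-1}}{2\sigma^2}\,\delta_{t-1}^2,
\end{equation}
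where we maximized $q\delta_{t-1}-\sigma^2q^2/9$ over $q$ and used $v\le2r_{t-1}$.

\textbf{Proof of a)}
Define
\[
D_t:=5+\sum_{j=t_0}^tb_j,\qquad b_j:=\frac{9r_{j-1}}{\sigma^2j}+j^{-5/4},
\]
so that $D_t\le C\log t$. We show by induction that $\delta_t\geq1/D_t$, starting from $\delta_{t_0-1}=1/2$. If $\delta_{t-1}>1/4$, then $\delta_t\geq1/5\geq1/D_t$. Otherwise, $\delta_{t-1}\geq c/\log t$ gives $Ct^{-4/3}\le\frac12t^{-5/4}\delta_{t-1}^2$ for large $S$. So~\eqref{eq:rec} yields $\delta_t\geq\delta_{t-1}(1-b_t\delta_{t-1}/2)$. Since $1/(1-x)\le1+2x$ on $[0,1/2]$, we obtain $1/\delta_t\le1/\delta_{t-1}+b_t\le D_t$.

In particular, $\delta_t\geq c/\log t$ dominates the errors of order $t^{-1/3}$. Also $\delta_{t-1}-\Delta_t\geq\delta_{t-1}/(1+vq)$, where $vq$ and $\delta_{t-1}$ are bounded. Hence~\eqref{eq:common} and~\eqref{eq:onestep} give
\begin{equation}\label{eq:transfer}
k^\ast-k_T\geq c\,\delta_{T-1},\qquad\sqrt{r_T}\geq\delta_T/2.
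\end{equation}
The claim follows from $D_T\le C(1+\sum_{t=S}^Tr_t/t)$ and $\sum_{t=S}^Tr_t/t\le V(1+\log(T/S))$.

\textbf{Proof of b)}
Suppose that $r_t\le\ell(\log t)^{-2/3}$ for some $\ell>0$ and all large $t$. Then $\sum_{t=S}^Tr_t/t\le(3\ell+o(1))(\log T)^{1/3}$. Letting $T\to\infty$ in~\eqref{eq:limit} gives $3\ell^{3/2}\geq c$. So $\ell$ is at least a positive constant.

\textbf{Proof of c)}
The last term of the recursion in~\eqref{eq:rec} is at most $t^{-5/4}\delta_{t-1}$, and $\Delta_t^+\le\delta_{t-1}$. Hence $\delta_t\geq\min\{1/5,\delta_{t-1}/2\}$ at every step.

If $\lambda_g(t)/t$ is bounded, then $q$ stays above some $q_0>0$, and $\Delta_t^+=0$ whenever $\delta_{t-1}\le\sigma^2q_0/9$. If $\sum_t1/\lambda_g(t)<\infty$, we use $q\le2t/\lambda_g(t)$ to get $\Delta_t^+/t\le4V\delta_{t-1}/\lambda_g(t)$.

In both cases there is a positive threshold below which $\delta_t\geq(1-s_t)\delta_{t-1}$, with $0\le s_t\le1/2$ and $\sum_ts_t<\infty$. Since $\prod_t(1-s_t)>0$, we have $\inf_t\delta_t>0$, and~\eqref{eq:transfer} concludes the proof.\hfill$\qedsymbol$

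\subsection{Proof of Theorem~\ref{thm:general}}
Take $V=A\varepsilon\le V_0$. Since $V\le1$, the constants do not depend on $A$ or $\varepsilon$. Relations~\eqref{eq:common} hold as before. With Lemma~\ref{lem:step}~b), they give $\delta_t\geq\delta_{t-1}-CV^2/t-Ct^{-4/3}$. Summing from $\delta_{t_0-1}=\sqrt{3\varepsilon/4}$ and using $r_T\le\varepsilon/2$,
\[
\sqrt{3\varepsilon/4}-CV^2\log(T/S)-CS^{-1/3}\ \le\ \delta_T\ \le\ \sqrt{\varepsilon/2}+CS^{-1/3}.
\]
For large $S$, this implies $CA^2\varepsilon^2\log(T/S)\geq\sqrt\varepsilon/10$.\hfill$\qedsymbol$

\section{Proof of the upper bound}
\label{app:upper}
We follow the differential equation method for recursive algorithms~\cite{Ljung}. The estimates must be explicit because the smallest eigenvalue of the data covariance may tend to zero.

\subsection{Notation and preliminaries}
Choose compact sets $\mc K'\subset\operatorname{int}\mc K$ of stabilizing gains such that $\operatorname{int}\mc K'$ contains $\K^\ast$ and the solution in Assumption~\ref{as:flow}. Put $\K_j=\K_0$ and $p_j=1$ for $j<t_0$. Constants may depend on $a$ and $\beta$. For $t\geq t_0$, define
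\[
\eta_t:=\frac{t-N}{\lambda_g(t)}=\frac a{p_t\log t},\qquad\text{so that}\qquad\frac a{\log t}\le\eta_t\le\frac a{\log t_0},\qquad p_t\geq\frac1{\log t}.
\]
In particular, $\eta_t$ is uniformly small for large $S$.

Let $\Sg(\K,p)$ be the stationary covariance of a column $(\mbf x,\mbf f)$ under $\mbf u=\K\mbf x+\sqrt p\,\mbf e$. We denote its blocks by superscripts. It is Lipschitz on $\mc K\times[0,1]$. It also satisfies $\Sg(\K,p)\succeq cp\mbf I$. Indeed, a column ordered by time is a bounded unit triangular transform of its own innovations $(\sqrt p\,\mbf e_j,\bm\nu_j)$, plus an independent term.

Let $\mbf E$ select the first input of $\mbf f$, and let $\mbf Z(\K,p)$ be the Schur complement of $\Sg^{xx}$, that is, the covariance of $\mbf f$ given $\mbf x$. From the definitions of $\Ph$ and $\mbf D$,
\begin{equation}\label{eq:structure}
\Sg^{fx}=\Ph(\K)\Sg^{xx},\qquad\mbf E\Ph(\K)=\K,\qquad\mbf E\mbf Z(\K,p)=p\,\mbf D(\K)^\tp.
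\end{equation}
Finally, define
\[
\hat\Sg_n:=\frac1n\sum_{j=1}^n\mbf h_j\mbf h_j^\tp,\qquad\bar\Sg_n:=\frac1n\sum_{j=1}^n\Sg(\K_j,p_j),\qquad\Kb_n:=\mbf E\bar\Sg_n^{fx}(\bar\Sg_n^{xx})^{-1}.
\]
Note that $\Kb_n=\K_0$ for $n<t_0$.

\begin{lemma}\label{lem:avg}
With high probability, the following holds for all $t\geq t_0$, with $n=t-N$. If $\K_j\in\mc K$ for $j<t$ and $\|\K_j-\K_{j-1}\|\le j^{-3/4}$ for $t_0<j<t$, then
\[
\max_{j\le n}\|\mbf h_j\|\le C\log t,\qquad\|\hat\Sg_n-\bar\Sg_n\|\le Ct^{-1/12}.
\]
\end{lemma}

\begin{proof}
Let $\mbf z_j=(\mbf e_j,\bm\nu_j)$ and $b=\lceil n^{1/4}\rceil$. By Gaussian tail bounds, (T1) and a union bound, two properties hold with high probability for all $n\geq S$. First, $\|\mbf x_1\|$ and all $\|\mbf z_j\|$, $1\le j\le2n$, are at most $\log n$. Second, the sum of $\mbf z_{j-i}\mbf z_{j-i'}^\tp$ over any $b$ consecutive indices $j$ in $[n^{2/3},n]$ is within $Cb^{2/3}$ of its mean, for all $|i|,|i'|\le\log^2n$. The rest of the argument is deterministic.

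On $\mc K$, the solution of the closed-loop Lyapunov equation is Lipschitz in $\K$ and bounded above and below. As in~\cite{Desoer}, the associated quadratic form contracts at a uniform rate along a slowly varying gain sequence. The jump at $t_0$ costs a constant factor. So the transition matrices decay exponentially, and $\|\mbf h_j\|\le C\log n$.

Split $[n^{2/3},n]$ into blocks of length $b$. Discard the indices below $n^{2/3}$, the incomplete block, and the $O(1)$ blocks within distance $\log^2n$ of $t_0$. They contribute $O(n^{2/3}\log^2n)$ to $n(\hat\Sg_n-\bar\Sg_n)$.

Extend each remaining block by $\log^2n$ steps to the left and $N-1$ to the right. On the extended block, $\K_j$ and $\sqrt{p_j}$ vary by $O(n^{-1/4})$. Freeze them at one value $(\K,p)$ and truncate the impulse response at lag $\log^2n$. This changes each $\mbf h_j$ in the block by $O(n^{-1/4}\log n)$. The result is a fixed linear filter of $\mbf z$ with uniformly summable coefficients. By the second property, the sum of its outer products over the block is $b\,\Sg(\K,p)+O(b^{2/3})$. Summing over the blocks and dividing by $n$ gives the error $O(b^{-1/3})=O(t^{-1/12})$.
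\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Work on the event of Lemma~\ref{lem:avg}, and let $G:=1+a\max_{\mc K}\|\mbf F\|$. We prove by induction that, for all $j\geq t_0$,
\begin{equation}\label{eq:induction}
\K_j\in\mc K,\qquad\Kb_j\in\mc K',\qquad\|\K_j-\Kb_{j-1}\|\le\frac G{\log j},\qquad\|\Kb_j-\Kb_{j-1}\|\le\frac G{j\log j},
\end{equation}
and that $\|\K_j-\K_{j-1}\|\le j^{-3/4}$ if $j>t_0$. Assume this for $j<t$. Write $n=t-N$, $\eta=\eta_t$ and $p=p_t$, and recall that $\eta p=a/\log t$.

\textbf{Step a). The record is nearly stationary. }
For $j<t$,
\[
\|\K_j-\Kb_{t-1}\|+|p_j-p|\le C\,\frac{1+\log(t/j)}{\log t}.
\]
For $j\geq\sqrt t$, this follows by summing~\eqref{eq:induction} and from the formula for $p_j$. For $j<\sqrt t$, it follows from boundedness. The average of $1+\log(t/j)$ over $j$ is bounded. So Lemma~\ref{lem:avg} gives
\begin{equation}\label{eq:stationary}
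\bar\Sg_{t-1}=\Sg(\Kb_{t-1},p)+O(\eta p),\qquad\hat\Sg_n=\bar\Sg_{t-1}+O(t^{-1/12}).
\end{equation}
For large $S$, both matrices are at least $cp\mbf I$.

\textbf{Step b). The new gain. }
Let $\hat\Ph=\hat\Sg_n^{fx}(\hat\Sg_n^{xx})^{-1}$, and let $\hat{\mbf Z}$ be the Schur complement of $\hat\Sg_n^{xx}$ in $\hat\Sg_n$. Among the vectors $\mbf g$ that produce a trajectory $(\mbf x',\mbf f)$, the least value of $\lambda_g\|\mbf g\|^2$ is
\[
\eta^{-1}\Big(\|\mbf x'\|^2_{(\hat\Sg_n^{xx})^{-1}}+\|\mbf f-\hat\Ph\mbf x'\|^2_{\hat{\mbf Z}^{-1}}\Big).
\]
Minimizing~\eqref{eq:deepc} first over $\mbf f$ and then over $\mbf x'$ yields
\begin{equation}\label{eq:gain}
\K_t=\mbf E\mbf J\hat\Ph\,(\mbf I+\bm\Omega/t)^{-1},\qquad\mbf J:=(\mbf I+\eta\hat{\mbf Z}\mbf P)^{-1},\qquad\bm\Omega:=\eta^{-1}(\hat\Sg_n^{xx})^{-1}+\hat\Ph^\tp\mbf P\mbf J\hat\Ph.
\end{equation}

Let $\Ph=\Ph(\Kb_{t-1})$ and $\mbf X=\hat\Sg_n^{fx}-\Ph\hat\Sg_n^{xx}$. By~\eqref{eq:structure} and~\eqref{eq:stationary}, $\mbf X=O(\eta p)$. Therefore
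\begin{align*}
\hat\Ph&=\Ph+\mbf X(\hat\Sg_n^{xx})^{-1}=\Ph+O(\eta),\\
\hat{\mbf Z}&=[-\Ph\ \ \mbf I]\,\hat\Sg_n\,[-\Ph\ \ \mbf I]^\tp-\mbf X(\hat\Sg_n^{xx})^{-1}\mbf X^\tp=\mbf Z(\Kb_{t-1},p)+O(\eta p).
\end{align*}
In particular, $\mbf E\hat{\mbf Z}=p(\mbf D(\Kb_{t-1})^\tp+O(\eta))$ and $\|\bm\Omega\|=O(\log t)$. The second estimate in~\eqref{eq:stationary} gives $\mbf E\hat\Ph=\Kb_{t-1}+O(t^{-1/12}\log^2t)$. Substituting $\mbf J=\mbf I-\eta\hat{\mbf Z}\mbf P\mbf J$ in~\eqref{eq:gain}, and absorbing the polynomially small errors, we get
\begin{equation}\label{eq:newgain}
\K_t=\Kb_{t-1}-\frac a{\log t}\big(\mbf F(\Kb_{t-1})+O(\eta)\big).
\end{equation}
For large $S$, this proves the first and third claims in~\eqref{eq:induction}.

If $t>t_0$, Lemma~\ref{lem:avg} gives $\hat\Sg_n-\hat\Sg_{n-1}=O(t^{-1}\log^2t)$. The scalars $\eta_t$ and $1/t$ change by $O(1/t)$ per step. On bounded covariances that are at least $(c/\log t)\mbf I$, formula~\eqref{eq:gain} is Lipschitz in these three arguments, with a constant polynomial in $\log t$. Hence $\|\K_t-\K_{t-1}\|\le t^{-3/4}$.

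\textbf{Step c). The average gain. }
By~\eqref{eq:structure} and the definition of $\Kb_t$,
\[
\Kb_t-\Kb_{t-1}=\frac1t(\K_t-\Kb_{t-1})\,\Sg^{xx}(\K_t,p)\,(\bar\Sg_t^{xx})^{-1}.
\]
By~\eqref{eq:stationary} and~\eqref{eq:newgain}, the product of the last two factors is $\mbf I+O(\eta)$. Thus
\begin{equation}\label{eq:euler}
\Kb_t=\Kb_{t-1}-\alpha_t\big(\mbf F(\Kb_{t-1})+O(\eta_t)\big),\qquad\alpha_t:=\frac a{t\log t},
\end{equation}
which proves the fourth claim in~\eqref{eq:induction}.

\textbf{Step d). Convergence. }
Recursion~\eqref{eq:euler} is an Euler scheme for $\dot\K=-\mbf F(\K)$, with $\sum_t\alpha_t=\infty$. Its steps and errors tend to zero uniformly as $S\to\infty$. By Assumption~\ref{as:flow} and the Lyapunov equation for the Jacobian, there are a Euclidean norm $\|\cdot\|_\ast$ and a ball in $\mc K'$ around $\K^\ast$ on which
\[
\|\K-\alpha\mbf F(\K)-\K^\ast\|_\ast\le(1-\theta\alpha)\|\K-\K^\ast\|_\ast
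\]
for all small $\alpha>0$. The exact solution enters the concentric ball of half the radius in finite time. By Gronwall's inequality, for large $S$, the scheme stays in $\mc K'$ until it enters the ball. From then on, $E_t:=\|\Kb_t-\K^\ast\|_\ast$ satisfies
\[
E_t\le(1-\theta\alpha_t)E_{t-1}+C\alpha_t\eta_t,
\]
so the scheme remains in the ball. This proves the second claim in~\eqref{eq:induction} and completes the induction.

Since $\eta_{t-1}/\eta_t\le1+(1+o(1))\alpha_t/a$ and $\theta>1/a$, we have
\[
E_t/\eta_t\le(1-c\alpha_t)E_{t-1}/\eta_{t-1}+C\alpha_t.
\]
Hence $E_t\le C_S\eta_t$, and~\eqref{eq:gainrate} follows from~\eqref{eq:newgain}.

Finally, $\mbf u_j-\K^\ast\mbf x_j$ is a fixed linear function of $\mbf h_j$. Under $\Sg(\K_j,p_j)$, its mean square is $O(\|\K_j-\K^\ast\|^2+p_j)$. So Lemma~\ref{lem:avg} gives, for all $T\geq S$,
\[
\frac1T\sum_{j=1}^T\|\mbf u_j-\K^\ast\mbf x_j\|^2\le\frac CT\sum_{j=1}^T\big(\|\K_j-\K^\ast\|^2+p_j\big)+CT^{-1/12}.
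\]
The right side is at most a constant $V_1$ because $\mc K$ is compact. Inserting~\eqref{eq:schedule} and~\eqref{eq:gainrate} gives~\eqref{eq:regretrate}.\hfill$\qedsymbol$

\end{document}
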